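# Lossless Asynchronous Parallel Algorithms for Bandits and Bandit Trees: The Threshold for Linear Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many asynchronous agents a bandit algorithm can use efficiently if its output must not change. We consider all policies that descend a tree of depth $D$ by applying an index rule at every node. Depth one contains the thresholding algorithms of Zhong, Huang and Liu (2017) and UCB-type algorithms for best arm identification. Larger depths contain bandit-based tree search.

We give a single randomized algorithm that reproduces the first $n$ rounds of any such policy exactly, while an adversary keeps up to $\tau$ rewards pending. For fixed $D$ it uses $(1+\epsilon)n+O(\tau\log^D\tau)$ pulls in expectation, whatever the number of arms and the rewards. For general $D$ we identify an explicit quantity $y(n,\tau,D)$ that governs the worst-case speedup. The speedup is $(1-o(1))\tau$ when $y\to0$, and it is $o(\tau)$ for every lossless algorithm when $y,\tau\to\infty$. In particular, the critical number of agents at fixed depth is $\Theta(n/\log^D n)$.

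## 1 Introduction

A bandit algorithm chooses each pull from the rewards of the earlier ones. When a pull is a training run or a long simulation, one wants many agents to work at once, so most decisions must be made while rewards are missing.

Zhong, Huang and Liu (2017) studied this situation for the thresholding bandit problem. They added the number of pending pulls to each arm's sample count, and they proposed extending asynchronous parallelism to other bandit algorithms such as UCB. The same correction was later used for tree search in WU-UCT (Liu et al., 2020a). Two issues remain.

- **Generality.** Correcting the index changes the algorithm, so each guarantee must be proved again. The known general way to avoid this is to queue rewards for the sequential algorithm (Joulani et al., 2013). With $K$ arms and $\tau$ pending pulls it can waste order $K\tau$ pulls. In a tree, $K$ is exponential in the depth and often exceeds the whole budget.
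- **The limit of the speedup.** Experiments show nearly linear speedup for moderate numbers of agents. They do not tell us where it ends, or how that point depends on the budget and the depth.

We address both issues for *nested index policies*, defined in Section 3. For $n,\tau\ge2$ and $D\ge1$, put

$$
w=1+\frac{\log\tau}{\log(e+D/\log\tau)},\qquad \Lambda=\tau^{1/D}w,\qquad y=\Lambda\log\frac1{1-n^{-1/D}}. \tag{1}
$$

One may view $n^{1/D}$ as the branching factor that the budget supplies, and $\Lambda$ as the branching factor that $\tau$ agents require. When $n^{1/D}\ge2$, $y$ is within a factor of two of the ratio $\Lambda/n^{1/D}$. Table 1 shows where linear speedup ends.

**Table 1.** The largest number of agents with lossless linear speedup, in the worst case over policies of depth $D$. Here $C$ is a large absolute constant.

| Depth $D$ | Number of agents |
|---|---|
| fixed | $\Theta(n/\log^D n)$ |
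| $\alpha\log n/\log\log n$ with $0<\alpha<1$ | $n^{1-\alpha+o(1)}$ |
| $\alpha\log n/\log\log n$ with $\alpha>1$ | $\exp\Theta\big((\log n)^{1/\alpha}\log\log n\big)$ |
| $\alpha\log n$ with $0<\alpha\le1/C$ | any fixed power of $\log n$, and no more |
| $\omega(\log n)$ | $O(1)$ |

Our contributions are the following.

- We propose Asynchronous Parallel Random Descent (AP-RD). It has exactly the output law of the sequential policy and does not need to know $n$. Its number of pulls is bounded independently of the number of arms.
- We prove a lower bound for all lossless algorithms, at every depth. For $n\ge C^D\tau$, the two bounds determine the logarithm of the optimal overhead up to absolute constants.

**Notations and definitions.**

- $T_k$ and $\tau_k$ are the current numbers of returned and pending pulls of arm $k$.
- $C$ and $c$ are positive absolute constants that may change from line to line, and $C_\epsilon$ depends only on $\epsilon$. As a subscript, $c$ denotes a child node.
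- Logarithms are natural.

**Organization.** Section 2 reviews earlier work. Section 3 gives the model, the algorithm and the theorems, and Section 4 concludes. The proofs are in the supplementary material.

## 2 Related Works

Locatelli et al. (2016) solved the thresholding problem with an index rule, and Zhong, Huang and Liu (2017) gave variance-aware and asynchronous variants. Jun et al. (2016) and Grover et al. (2018) designed identification algorithms for batched or delayed pulls, and Tuynman and Degenne (2025) studied the number of batches required. These works concern identification tasks. Replaying an unchanged sequential algorithm from stored rewards is the idea of Joulani et al. (2013), and we use it too. What is new here is the rule that decides which rewards to request in advance.

Parallel versions of UCT (Kocsis and Szepesvári, 2006) usually alter the search, for example through virtual losses (Chaslot et al., 2008), pending counts (Liu et al., 2020a) or particles (Oren et al., 2026). Liu et al. (2020b) give necessary conditions for vanishing excess regret, and a regret bound for WU-UCT when all children of the root are terminal. Speculative execution has also been used to accelerate tree search in practice (S. Zhong et al., 2026).

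The closest theoretical work is that of Karp and Zhang (1998), which includes an analysis due to Harting; see also Broder et al. (1991). For left-to-right evaluation of uniform AND/OR trees, Karp and Zhang obtain linear speedup on every instance with a number of synchronous processors polynomial in the height. We allow arbitrary index rules, arbitrary branching and adversarial asynchrony, and we reach $n^{1-o(1)}$ agents on shallow trees.

Two of our devices have precedents. The counting in Lemma 8 is modeled on the pruning numbers of Karp and Zhang. The running maximum in (2) is analogous to the prevailing charge of Weber (1992).

## 3 Algorithms and Results

The arms are the leaves of a finite rooted tree. By inserting nodes with one child, we may assume that all leaves have depth $D$. The $s$-th reward of arm $k$ is $X_{k,s}$, and we call the pair $(k,s)$ an *item*.

The *history* of a node lists the arms and rewards of the earlier rounds that passed through it. Each non-root node has an *index* in $[-\infty,\infty]$, which is an arbitrary measurable function of its history. Ties are broken by a fixed order on siblings, which we treat as part of the index.

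> **Algorithm 1: A nested index policy.** In each round:
> 1. Starting at the root, move to the child with the smallest index until an arm is reached.
> 2. Pull that arm, observe its reward, and update the histories along the path.

For $D=1$, examples are the sequential thresholding rules APT, EVT and EVT$_{pf}$, as well as UCB-E (Audibert et al., 2010) and lil'UCB (Jamieson et al., 2014). For larger $D$, examples are proof-number search (Allis et al., 1994), depth-first AND/OR search, and UCT with its logarithmic factor fixed from the horizon.

**The asynchronous model.** A parallel algorithm issues pulls one after another without waiting. Between pulls, a scheduler returns any pending pulls it likes, subject only to $\sum_k\tau_k\le\tau$ at all times. The scheduler may know the table $X$ and the whole past, but not the algorithm's future random choices.

The $s$-th reward returned from arm $k$ is $X_{k,s}$, so the item $(k,s)$ is *known* once $T_k\ge s$. For i.i.d. arms, this is the usual model in which delays do not depend on unseen rewards. Reward-dependent delays of fewer than $\tau$ pulls are also covered, by releasing rewards in their order of issue.

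Let $M_n$ be the number of pulls issued by the time all items used in the first $n$ rounds of Algorithm 1 are known. Those rounds can then be replayed exactly. With $\tau$ agents and pulls of unit duration, the speedup is $\tau n/M_n$.

### 3.1 Asynchronous Parallel Random Descent (AP-RD)

The *stream* of a node $v$ is the sequence of items that Algorithm 1 uses when it is run on the subtree of $v$ alone. It is an interleaving of initial parts of the streams of the children of $v$.

Let $m_v$ be the length of the longest known prefix of this stream. Let $I_v(j)$ be the index of $v$ after the first $j$ items of its stream. The *key* of $v$ is

$$
J_v=\max_{0\le j\le m_v}I_v(j), \tag{2}
$$

which can be computed from the returned rewards.

Always following the smallest key would send every agent to the same arm. We therefore limit the probability of entering a child according to its share $u$ of the past traffic. Given a parameter $\gamma>0$, set

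$$
(\kappa,s)=\begin{cases}\big(1,\ D/\max\{2D,\log\tau\}\big)&\text{if }w>D/e,\\ (w/D,\ 1/2)&\text{if }w\le D/e,\end{cases}
\qquad u_0=\frac{\gamma s}{\kappa}, \tag{3}
$$

$$
\rho(u)=\kappa\,(u_0/u)^{1-s}\,\mathbb 1\{u\le u_0\},\qquad \varphi(u)=\frac1{1+\rho(u)}.
$$

Note that $\rho$ is non-increasing and $\int_0^\infty\rho=\gamma$.

> **Algorithm 2: AP-RD.** Let $N_v$ count the earlier descents that entered $v$. Whenever a pull is to be issued, start a descent at the root.
> 1. At an internal node $v$, give each child $c$ an interval of length $\varphi(u_c)$, where $u_c=(N_c+1)/(N_v+1)$.
> 2. Place these intervals end to end, starting from $0$, in increasing order of key.
> 3. Draw a fresh uniform point in $[0,1)$ and enter the child whose interval contains it. If there is none, abandon the descent.
> 4. On reaching an arm, issue a pull of it.
>
> After each descent, increment $N_v$ at every node it entered. An abandoned descent is followed by a new one.

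**Theorem 1.** *Fix any nested index policy of depth $D$, any reward table and any scheduler. The following hold for all $n$.*

*(a) If $0<\epsilon\le1$ and $\gamma=\epsilon/(40D)$, then AP-RD satisfies*
$$\mathbb E M_n\le(1+\epsilon)n+(C_\epsilon\Lambda)^D.$$

*(b) If $1\le L\le\min\{w,D\}$ and $\gamma=L/(32D)$, then AP-RD satisfies*
$$\mathbb E M_n\le4e^{L}\big(n+(C\Lambda/L)^D\big).$$

We point out three consequences.

- The theorem holds for each table, so $n$ may be the random stopping time of the sequential policy. Every guarantee on that policy's output carries over unchanged.
- For fixed $D$ and $\epsilon$, the additive term is $O(\tau\log^D\tau)$. The case $D=1$ gives the asynchronous extension to UCB-type identification algorithms proposed by Zhong, Huang and Liu.
- No bound is needed on any individual delay, or on the ratio of pending to observed rewards.

### 3.2 The Limit of Linear Speedup

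The *batch scheduler* returns all pending rewards after every $\tau$-th pull. The lower bound holds even for this synchronous schedule.

**Theorem 2.** *For all $n,\tau\ge2$ and $D\ge1$, there is a nested index policy of depth $D$ with the following property. When all rewards are i.i.d. uniform on $[0,1]$, every randomized parallel algorithm satisfies, under the batch scheduler,*
$$\mathbb E M_n\ge c\,n\,\min\big\{\tau,\ (1+y/D)^D\big\}^{c}.$$

Let $W^*(n,\tau,D)$ be the smallest overhead $\mathbb EM_n/n$ that can be guaranteed against all schedulers, in the worst case over policies and reward distributions.

**Theorem 3.** *Uniformly in $D$, we have $W^*\to1$ as $y\to0$, and $W^*\to\infty$ as $y,\tau\to\infty$. Moreover, there is an absolute constant $C_0$ such that for $n\ge C_0^D\tau$,*
$$\log(2W^*)=\Theta\big(1+D\log(1+y/D)\big),$$
*with absolute implied constants. In this range, linear speedup is possible if and only if $y=O(1)$.*

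Table 1 follows by substitution in (1).

### 3.3 Indices that Depend on the Parent

Some rules let the exploration bonus grow with the parent's visit count. We say that a policy has *$E$ epochs* if each node may replace the index functions of its children at most $E-1$ times during the first $n$ rounds. The times of replacement and the new functions may depend on that node's history. In this setting we take the maximum in (2) over the parent's current epoch only, as detailed in the proof.

**Theorem 4.** *For policies with $E$ epochs, Theorem 1 holds with $\gamma$ replaced by $\gamma/E$ and $\Lambda$ replaced by $E\Lambda$.*

For example, UCT with the parent's count rounded up to a power of two has $E=O(\log n)$. At fixed depth it therefore admits lossless speedup $(1-o(1))\tau$ whenever $\tau=o(n/\log^{2D}n)$, for any branching factor.

## 4 Conclusion and Future Work

Every nested index policy can be run asynchronously without changing its output. The number of agents that can be used efficiently in the worst case is governed by the comparison of $n^{1/D}$ with $\Lambda$.

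The lower bound concerns the class of policies, so a particular policy may admit more parallelism. For very deep trees, where $n^{1/D}$ is below an absolute constant, Theorem 2 still applies, but we have no matching upper bound on the overhead. UCT with an unrounded parent count is not covered. Finally, our constants are large and we have run no experiments, so the practical tuning of $\varphi$ remains to be studied.

# Supplementary Material

We prove the upper bounds first, then the lower bound, and finally Theorem 3. Both bounds use the following properties of $w$.

**Lemma 1.**

1. *If $w>D/e$, then $\max\{2D,\log\tau\}\le6w$.*
2. *If $w\le D/e$, then $\log\tau\le2w\log(D/w)$.*
3. *If $k\ge1$ is an integer and $\binom{D+k}{k}>\sqrt\tau$, then $w\le13k$.*

*Proof.* Write $G=\log(e+D/\log\tau)\ge1$ and $w'=(\log\tau)/G=w-1$.

For part 1, we have $2D<2ew<6w$. If $\log\tau\ge2D$, then $G\le2$, so $\log\tau\le2w$.

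For part 2, the function $x\log(D/x)$ increases on $(0,D/e]$. Also $\log(D/w')\ge\max\{1,\log(D/\log\tau)\}\ge G/2$. Hence $w\log(D/w)\ge w'G/2=\frac12\log\tau$.

Part 3 is immediate if $k\ge\log\tau$. Otherwise $1+D/k\le e^G(\log\tau)/k$. Using $\binom{D+k}k\le(e(1+D/k))^k$ and $1+\log x\le x/4+\log4$, we get
$$\tfrac12\log\tau\le k(G+\log4)+\tfrac14\log\tau.$$
Thus $w'\le12k$. ∎

## Upper bound: Theorems 1 and 4

Fix the table and $n$. Let $n_v$ be the number of the first $n$ sequential rounds that pass through $v$. Call $v$ *open* if $m_v<n_v$, and *closed* otherwise.

Equivalently, $v$ is open when its subtree contains an unknown item used in those $n$ rounds. So closed nodes stay closed, and an internal node is open exactly when one of its children is. The algorithm does not know which nodes are open, but the keys put them first.

**Lemma 2.** *Every open node has a smaller key than each of its closed siblings.*

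*Proof.* Let $c$ be open, let $c'$ be a closed sibling, and let $j\le m_c$. Since $j<n_c$, the sequential policy makes its $(j+1)$-th visit to $c$ within $n$ rounds. At that moment $c'$ has had some number $j'\le n_{c'}\le m_{c'}$ of visits. Therefore $I_c(j)<I_{c'}(j')\le J_{c'}$. Now take the maximum over $j$. ∎

To keep expectations finite, we consider only a fixed finite number of initial descents. No bound will depend on this number, and we let it tend to infinity at the end. Let $Y_v$ be the number of descents that enter $v$ while it is open.

**Lemma 3.** *For every internal node $v$,*
$$\sum_{c\text{ child of }v}\mathbb EY_c\ge(1-16\gamma)\,\mathbb EY_v.$$

*Proof.* Call a descent *lost* if it enters $v$ while $v$ is open and does not continue to an open child. By Lemma 2, its conditional probability of being lost is
$$\pi=\Big(1-\sum_{c\text{ open}}\varphi(u_c)\Big)_+.$$

Fix $i\ge0$ and put $T=2^{i+1}$. Consider the group of descents that enter $v$, while it is open, with $2^i\le N_v+1<T$. Define
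$$r_j=\rho(j/T),\qquad S(j)=\sum_{j'\ge j}r_{j'}.$$
Throughout the group, $\rho(u_c)\le r_{N_c+1}\le r_1$. Hence $\pi=0$ whenever at least $1+r_1$ children are open. In particular, we may assume $r_1>0$.

From the first descent of the group at which fewer than $1+r_1$ children are open, follow the potential
$$\Phi=r_1\log\sum_{c\text{ open}}e^{S(N_c+1)/r_1},$$
with $\Phi=0$ once $v$ closes. It is nonnegative, and it cannot increase when a counter grows or a child closes.

Let $\alpha_c$ be the fraction of the sum contributed by $c$. Entering an open child $c$ decreases $\Phi$ by at least
$$r_1\alpha_c\big(1-e^{-r_{N_c+1}/r_1}\big)\ge\tfrac12\alpha_cr_{N_c+1}.$$
If $\pi>0$, each open child is entered with probability exactly $\varphi(u_c)$, and
$$\pi\le1-\varphi(u_c)=\rho(u_c)\varphi(u_c)\le r_{N_c+1}\varphi(u_c).$$
The expected decrease of $\Phi$ is therefore at least $\pi/2$. So the expected number of losses in the group, given that the group starts, is at most twice the initial potential. This is at most
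$$2\big(S(1)+r_1\log(1+r_1)\big).$$

We have $S(1)\le T\int_0^\infty\rho=\gamma T$. Put $z=u_0T$, which is at least $1$ because $r_1>0$. Then $r_1=\kappa z^{1-s}\le z$ and $\log(1+z)\le z^s/s$, so
$$r_1\log(1+r_1)\le\kappa z/s=\gamma T.$$
The group starts exactly when $Y_v\ge2^i$. The expected total number of losses is thus at most
$$\sum_{i\ge0}4\gamma\,2^{i+1}\,\mathbb P(Y_v\ge2^i)\le16\gamma\,\mathbb EY_v.\qquad∎$$

It remains to show that descents do not pile up on a few arms. For deep trees this requires an elementary inequality.

**Lemma 4.** *Let $0<\kappa\le1/e$, $a=1/\log(1/\kappa)$ and $b=\kappa/40$. Define*
$$f(q)=q^{1+a}\max\Big\{1,\Big(\frac{1-q}{\kappa q}\Big)^{2b}\Big\}.$$
*If positive numbers $q_i$ sum to at most $1$, then $\sum_if(q_i)\le1$.*

*Proof.* Since $xe^{-x}\le1/e$ and $x^2e^{-x}\le4/e^2$, we have
$$x(1+x/\log2)\le1.2\,e^x\qquad(x\ge0). \tag{4}$$
For $q\le1/2$, applying (4) with $x=1/a$ gives
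$$2b\log\frac1{\kappa q}\le2b\Big(1+\frac1{a\log2}\Big)\log\frac1q\le\frac a2\log\frac1q.$$
Hence $f(q)\le q^{1+a/2}$. This proves the lemma unless some $q_i$ equals $1-\delta$ with $\delta<1/2$.

In that case the other terms sum to at most $\delta^{1+a/2}$. If $\delta\le\kappa/2$, then $f(1-\delta)\le1-\delta$ and we are done. Otherwise put $\xi=\log(2\delta/\kappa)\in(0,1/a)$. Since $2b\xi\le1$,
$$f(1-\delta)\le(1-\delta)e^{2b\xi}\le1-\delta+4b\xi.$$
The number $d=\log(1/\delta)$ lies in $[\log2,\,2/a]$, and $1/a\le d+\xi\le d(1+\xi/\log2)$. Using (4) again,
$$\delta-\delta^{1+a/2}\ge\frac{\delta ad}4\ge\frac{\kappa e^\xi}{8(1+\xi/\log2)}\ge\frac{\kappa\xi}{10}=4b\xi.$$
The last two displays give the claim. ∎

Fix $\beta\in(0,1/2]$, and call arm $k$ *crowded* if $\tau_k>\beta(N_k+1)$.

**Lemma 5.** *Let*
$$t_0=\Big(\frac{C\Lambda\,\beta^{-120/\min\{w,D\}}}{\gamma D}\Big)^D.$$
*For $t\ge t_0$, the conditional probability that the $t$-th descent reaches a crowded arm, given the past, is at most $\beta$.*

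*Proof.* Let $q_c\le\varphi(u_c)$ be the probability of entering $c$ from its parent. The descent reaches arm $k$ with probability $P_k=\prod q_c$, where the product runs along the path to $k$. The shares telescope along this path, so
$$z_k:=\prod\frac{u_0}{u_c}=\frac{t\,u_0^D}{N_k+1}.$$
The sum of $N_k+1$ over crowded arms is at most $\tau/\beta$. Hence, for $0<\theta\le1$,
$$\sum_{k\text{ crowded}}z_k^{-\theta}\le\frac\tau\beta\,(tu_0^D)^{-\theta}. \tag{5}$$

*Case $w>D/e$.* Here $\kappa=1$, so $\varphi(u)\le(u/u_0)^{1-s}$ for every $u$, and $P_k\le z_k^{-(1-s)}$. By (5), it suffices that $tu_0^D\ge(\tau/\beta^2)^{1/(1-s)}$.

We have $1/(1-s)\le1+2s\le2$ and $\tau^{2s}\le e^{2D}$, so the right side is at most $\tau e^{2D}\beta^{-4}$. Lemma 1 gives $1/u_0\le6w/(\gamma D)$. Thus $t\ge t_0$ suffices.

*Case $w\le D/e$.* Take $a$ and $b$ from Lemma 4, so that $b\le a\le1$. Since $s=1/2$, the inequality $q_c\le\varphi(u_c)$ gives $q_c^{1+a}(u_0/u_c)^b\le f(q_c)$ whenever $q_c>0$. Applying Lemma 4 at every node yields
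$$\sum_kP_k^{1+a}z_k^b\le1.$$
By Hölder's inequality and (5),
$$\sum_{k\text{ crowded}}P_k\le\Big(\sum_{k\text{ crowded}}z_k^{-b/a}\Big)^{a/(1+a)}\le\Big((\tau/\beta)^a(tu_0^D)^{-b}\Big)^{1/(1+a)}.$$
This is at most $\beta$ once $b\log(tu_0^D)\ge a\log\tau+3\log(1/\beta)$.

Now $b=w/(40D)$ and $1/u_0=2w/(\gamma D)$, while $a\log\tau\le2w$ by Lemma 1. So $t^{1/D}\ge2e^{80}w\beta^{-120/w}/(\gamma D)$ suffices. ∎

**Proof of Theorem 1.** Let $Y$ denote $Y_v$ at the root. Without the truncation, $M_n\le Y$. Applying Lemma 3 level by level shows that the expected number of descents reaching open arms is at least $(1-16\gamma)^D\,\mathbb EY$.

By Lemma 5, at most $t_0+\beta\,\mathbb EY$ of these reach crowded arms, in expectation. A descent that reaches an open, uncrowded arm $k$ satisfies
$$N_k+1=T_k+1+\tau_k\le n_k+\beta(N_k+1).$$
Arm $k$ therefore receives at most $n_k/(1-\beta)$ such descents. Since $\sum_kn_k=n$,
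$$\big((1-16\gamma)^D-\beta\big)\,\mathbb EY\le t_0+\frac n{1-\beta}. \tag{6}$$

For (a), take $\beta=\epsilon/40=\gamma D$. The coefficient on the left of (6) is at least $1-17\beta$, and $(1-17\beta)^{-1}(1-\beta)^{-1}\le1+\epsilon$.

For (b), take $\beta=e^{-L}/2$. Then $(1-16\gamma)^D=(1-L/(2D))^D\ge e^{-L}$. Also $t_0\le(C\Lambda/L)^D$, because $1\le L\le\min\{w,D\}$.

In both cases the claim follows from (6) and monotone convergence. ∎

**Proof of Theorem 4.** A node's stream does not depend on how its parent selects it, so streams are still well defined. The *current epoch* of $v$ is the one containing step $m_v+1$ of its stream. The known prefix determines this epoch's index functions, and the number $j_c$ of visits to each child $c$ before the epoch began. Define $J_c$ as the maximum of the current index function of $c$ over $j_c\le j\le m_c$.

For open $v$, let $n_c'$ be the number of visits to $c$ by the end of the current epoch or by step $n_v$, whichever comes first. Call $c$ *urgent* if $m_c<n_c'$. Urgent children are open, and the child used at step $m_v+1$ is urgent. The proof of Lemma 2 shows that urgent children precede all others in the order of keys.

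Within an epoch, the set of urgent children only shrinks. We may therefore run the proof of Lemma 3 with urgent children in place of open ones, restarting the potential whenever the epoch changes. This replaces $16\gamma$ by $16E\gamma$. Lemma 5 does not use the order of the keys, so the rest of the proof is unchanged. ∎

## Lower bound: Theorem 2

**Step 1: The policy.** Fix $p\in(0,1)$, an integer $\ell\ge2$, and positive integers $g_0,\dots,g_\ell$. We build the tree from *chains*.

A chain of level $0$ is an item. A chain of level $h\ge1$ consists of blocks $1,\dots,\ell$, and block $i$ contains $g_i$ chains of level $h-1$. A level-one chain is an arm, whose first items are listed block by block. A higher chain is a node whose children are its subchains. The root has a single block, numbered $0$, containing $g_0$ chains of level $D$.

Every chain of positive level has gates $1,\dots,\ell-1$, each of which passes or fails. Split the digits of the reward of item $x$ into independent uniform variables $U_{x,g}$, one for each gate $g$ in the tree. We define the following by induction on the level.

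- An item *owns* itself.
- The *support* $S_g$ of the $i$-th gate $g$ of a chain consists of the items owned by its subchains in blocks $1,\dots,i$.
- Gate $g$ *passes* if the fractional part of $\sum_{x\in S_g}U_{x,g}$ is less than $p$.
- A chain owns the support of its first failing gate. If no gate fails, the chain is *complete* and owns everything that its subchains own. Items count as complete.

A node in block $i$ has index $i$ until its history contains all the items it owns, and index $+\infty$ afterwards. By induction, each support is an initial segment of its chain's stream. So this index is a function of the node's history, as required.

Call an item *needed* if a chain of level $D$ owns it, and let $N$ be the number of needed items. The sequential policy uses these $N$ items first. Hence a parallel algorithm must obtain at least $\min\{N,n\}$ needed items.

**Step 2: What the algorithm knows.** Call a gate *exposed* when its whole support is known.

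**Lemma 6.** *The observations determine which gates are exposed, and their outcomes. Given the observations, the other gates pass independently with probability $p$.*

*Proof.* All items owned by a chain are known exactly when one of its exposed gates fails, or when all items owned by its subchains are known. By induction on the level, the known set and the exposed outcomes at lower levels therefore determine which gates are exposed. This proves the first claim.

A specified vector $\sigma$ of gate outcomes fixes all supports, and they are nonempty. The event that $\sigma$ occurs is an intersection of one condition on each independent column $(U_{x,g})_x$. Hence the outcomes are a priori independent, with pass probability $p$.

Given $\sigma$, the columns remain independent. Any set of entries of column $g$ that omits a member of $S_g$ is still uniform. For a fixed known set $Q$, the likelihood of the observed rewards given $\sigma$ is thus
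$$\prod_{g:\ S_g\subseteq Q}\frac{\mathbb 1\{\text{the observed sum gives }\sigma_g\}}{\mathbb P(\sigma_g)}.$$
By the first paragraph, this is constant over the vectors that agree with the exposed outcomes, and zero over the others. Choosing $Q$ adaptively only multiplies the likelihood by a factor that does not depend on $\sigma$. ∎

Suppose that item $x$ lies in block $i_h$ of its level-$h$ chain, for $h=1,\dots,D$. The gates numbered below $i_h$ in these chains are its *entry gates*. The other gates of these chains are its *exit gates*. The item is needed exactly when all its entry gates pass. Let $j(x)$ be the current number of its unexposed entry gates.

**Lemma 7.** *Given the observations, an unknown item $x$ is needed with probability at most $p^{j(x)}$. If this probability is positive, then all its exit gates are unexposed.*

*Proof.* The first statement follows from Lemma 6. For the second, a needed item belongs to the support of each of its exit gates, and exposure is determined by the observations. ∎

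**Lemma 8.** *Select at most one chain in every block, and call an item selected if it and all chains containing it are selected. For each integer $r\ge0$, at any time, at most $\binom{D+r}r$ selected, needed, unknown items have $j(x)\le r$.*

*Proof.* The supports in a chain are nested, so its exposed gates are $1,\dots,e_0$ for some $e_0\ge0$. An unknown needed item lies in a block $i>e_0$, and it has $i-1-e_0$ unexposed entry gates in this chain. That number determines the block, and hence the selected subchain.

Working down from the root, the item is determined by $D$ nonnegative integers whose sum is at most $r$. There are $\binom{D+r}r$ such vectors. ∎

Under the batch scheduler, there are $M_n/\tau$ batches before the first $n$ rounds can be replayed. Whether another batch is required is determined by the observations. Evaluate $j(x)$ at the start of the batch that requests $x$. Lemma 7 gives
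$$\mathbb E\,\#\{\text{needed items requested with }j(x)>r\}\le p^{r+1}\,\mathbb EM_n. \tag{7}$$

**Step 3: The case $\log\tau<16D$.** Take all $g_i=1$, $\ell=n$ and $p=1-n^{-1/D}$.

With infinitely long chains, the number of blocks that a chain uses would be geometric on $\{1,2,\dots\}$ with mean $n^{1/D}$. A geometric sum of i.i.d. geometric variables is geometric, so $N$ would be geometric with mean $n$. Cutting the chains at $n$ blocks does not change $\min\{N,n\}$, because every block contributes an item. Hence
$$\mathbb E\min\{N,n\}=n\big(1-(1-1/n)^n\big)\ge n/2.$$

Let $r\ge0$ be the largest integer with $\binom{D+r}r\le\sqrt\tau$. By Lemma 1, $r+1\ge w/13\ge\Lambda/(13e^{16})$, so $p^{r+1}\le e^{-cy}$. In Lemma 8 we can select every item. Together with (7), this gives
$$n/2\le\big(e^{-cy}+\tau^{-1/2}\big)\,\mathbb EM_n.$$
Since $e^y\ge(1+y/D)^D$, the theorem follows in this case.

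**Step 4: The case $\log\tau\ge16D$.** Put
$$V=\min\{\tau,(1+y/D)^D\}^{1/544}.$$
We show that $\mathbb EM_n\ge Vn/40$. This is immediate if $n\le\tau/V$, since $M_n\ge\tau$. So assume $n>\tau/V\ge\tau^{3/4}$.

*Parameters.* Let
$$\lambda=\lfloor\tau^{1/(4D)}\rfloor,\quad P=\frac\lambda2,\quad \ell=\big\lceil16(Vn/\tau)^{1/D}\big\rceil,\quad p=P^{-1/(\ell-1)},$$
and $g_i=\lceil\lambda p^{1-i}\rceil$ for $1\le i\le\ell$. Then $\lambda\le g_ip^{i-1}\le2\lambda$. A level-$D$ chain owns on average
$$\mu_D=\Big(\sum_{i=1}^\ell g_ip^{i-1}\Big)^D\in\big[(\lambda\ell)^D,(2\lambda\ell)^D\big]$$
items. We have $\ell\le17(Vn/\tau)^{1/D}$, $\lambda^{D+1}\le\tau^{1/2}$ and $34^D,V\le\tau^{1/4}$. Therefore $\lambda\mu_D\le n$.

Take $g_0=\lfloor n/\mu_D\rfloor\ge\lambda$. Then $\mu:=\mathbb EN=g_0\mu_D$ lies in $[n/2,n]$.

Next we bound $p^D$. The inequality $\sqrt{1+z}\,\log(1+z)\le z$ gives $V^{1/D}\log V\le y/544$. Also $n^{1/D}\ge2$ and $w\le2\log\tau$, so $y\le4(\tau/n)^{1/D}\log\tau$. This implies $\ell\le68V^{1/D}(\log\tau)/y$. As $P\ge\tau^{1/(8D)}$, we obtain
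$$p^D\le\exp\Big(-\frac{\log\tau}{8\ell}\Big)\le\exp\Big(-\frac y{544V^{1/D}}\Big)\le\frac1V. \tag{8}$$

*Many items are needed.* We claim that the number $A$ of items owned by any chain satisfies $\mathbb EA^2\le\lambda(\mathbb EA)^2$. This is clear at level $0$.

Suppose it holds at one level. The total $B_i$ owned within a block of such chains is a sum of at least $\lambda$ i.i.d. terms, so $\mathbb EB_i^2\le2(\mathbb EB_i)^2$. At the next level, Minkowski's inequality and the independence of the gates give
$$\|A\|_2\le\sum_ip^{(i-1)/2}\|B_i\|_2\le\sqrt{2P}\sum_ip^{i-1}\,\mathbb EB_i=\sqrt\lambda\,\mathbb EA.$$
This proves the claim. Applied to the root block, it gives $\mathbb EN^2\le2\mu^2$. Hence
$$\mathbb E\min\{N,n\}\ge\mathbb E\Big[N-\frac{N^2}{4n}\Big]\ge\frac\mu2. \tag{9}$$

*Typical items.* For an item $x$, let $Z_h(x)$ count the other complete chains in the block that contains its level-$h$ chain. That block has size $g_{i_{h+1}}$, where $i_{D+1}=0$. Call $x$ *typical* if
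$$\prod_{h=1}^D\big(1+Z_h(x)\big)\le4\prod_{h=1}^D\frac{2g_{i_{h+1}}}P.$$
A chain is complete with probability $1/P$, so $\mathbb E(1+Z_h(x))\le2g_{i_{h+1}}/P$. The variables $Z_h(x)$ depend on disjoint sets of gates, none of which is an entry or exit gate of $x$. By Markov's inequality,
$$\mathbb E\,\#\{\text{needed items that are not typical}\}\le\mu/4. \tag{10}$$

*One batch.* Given all the gate outcomes, select a uniformly random complete chain in every block that has one. Let $\omega(x)$ be the probability that $x$ is selected. Selected items are needed, so Lemma 8 with $r=D$ gives
$$\sum_{x\text{ unknown},\ j(x)\le D}\omega(x)\le\binom{2D}D\le4^D. \tag{11}$$

If all chains containing $x$ are complete, then $1/\omega(x)=g_{i_1}\prod_h(1+Z_h(x))$. The a priori probability that all exit gates of $x$ pass is $q(x)=\prod_h(Pp^{i_h-1})^{-1}$. So a typical item whose chains are all complete satisfies
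$$\frac1{\omega(x)q(x)}\le4\cdot2^Dg_0\prod_{h=1}^Dg_{i_h}p^{i_h-1}\le4g_0(4\lambda)^D\le4n(4/\ell)^D.$$

Let $\mathcal F$ denote the observations before the batch, and let $x$ be unknown. If $x$ has positive conditional probability of being needed, its exit gates are unexposed by Lemma 7. By Lemma 6, they are then conditionally independent of the event that $x$ is needed and typical. Thus, in all cases,
$$
\begin{aligned}
\mathbb P(x\text{ needed and typical}\mid\mathcal F)
&=\frac{\mathbb P(x\text{ typical, all its chains complete}\mid\mathcal F)}{q(x)}\\
&\le4n(4/\ell)^D\,\mathbb E[\omega(x)\mid\mathcal F].
\end{aligned}
$$
By (11), the conditional expected number of needed, typical items with $j(x)\le D$ that the batch obtains is at most
$$4n(16/\ell)^D\le4\tau/V.$$

*Conclusion.* Sum this bound over the $M_n/\tau$ batches. Combining it with (7) for $r=D$, and with (8), (9) and (10), we get
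$$\frac\mu2\le\frac{4\,\mathbb EM_n}V+\frac{\mathbb EM_n}V+\frac\mu4.$$
Therefore $\mathbb EM_n\ge V\mu/20\ge Vn/40$. ∎

## Proof of Theorem 3

Put $y'=\Lambda/n^{1/D}$, so that $y'\le y$. Theorem 1(a) gives $1\le W^*\le1+\epsilon+(C_\epsilon y)^D$ for every $\epsilon\in(0,1]$. This proves the first limit. The second follows from Theorem 2 and $(1+y/D)^D\ge1+y$.

Now let $n\ge C_0^D\tau$ with $C_0$ large. Then $y\le2y'\le2w/C_0\le\log\tau$, so the minimum in Theorem 2 equals $(1+y/D)^D$. Together with $W^*\ge1$, this gives the lower estimate on $\log(2W^*)$.

For the upper estimate, let $C$ be the constant in Theorem 1(b), and take $C_0\ge C$. Then $Cy'\le w$.

- If $Cy'\le D$, take $L=\max\{1,Cy'\}$. Then $W^*\le8e^L$, and $L=O(1+D\log(1+y/D))$.
- If $Cy'>D$, take $L=D$. Then $W^*\le8(eCy'/D)^D$. Since $y/D\ge1/C$, the logarithm of this bound is $O(D\log(1+y/D))$. ∎
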